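# RITZ–GALERKIN APPROXIMATION OF STATIONARY SHAPES WITH STRONGLY ELLIPTIC HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Ritz–Galerkin discretization of the boundary in shape optimization, with the state computed exactly. The convergence theorem of Eppler, Harbrecht, and Schneider bounds the error in the energy norm. It requires a coercive shape Hessian and, in its PDE-constrained applications, $C^{2,\alpha}$ trial functions. We assume instead that the Hessian is a strongly elliptic pseudodifferential operator of order $2s\in[1,2]$ and that certain remainder estimates hold for Lipschitz perturbations. We admit continuous finite elements of degree $p\ge1$, $p+1>2s$, on quasi-uniform meshes in any dimension. Near a nondegenerate stationary shape of class $W^{2,\infty}$, the discrete solution exists and is locally unique for small mesh size $h$. It is quasi-optimal in $W^{1,q}$ and gains a full power of $h$ in $L^q$ for $2\le q\le\infty$, without logarithms. Under an additional smoothness assumption, strict local minimizers are approximated even if the Hessian has a kernel, and a growth condition yields a rate. The results apply to smooth solutions of Bernoulli's problem with smooth data and to a constrained torsion problem.

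**Key words.** shape optimization, two norm discrepancy, maximum norm estimates, Aubin–Nitsche duality, degenerate minimizers

**AMS subject classifications.** 49Q10, 49K20, 65N15, 65K10

## 1. Introduction

Free boundaries and optimal designs are often computed by minimizing a shape functional over a finite dimensional space of boundary parametrizations. The analysis of this method meets the *two norm discrepancy*: the functional is differentiable in a strong space $X$, whereas its Hessian controls only a weaker norm $H^s$.

The closest earlier result is due to Eppler, Harbrecht, and Schneider [7, Theorems 3.7 and 3.9]. For a sufficiently regular minimizer $r^\star$ with coercive Hessian, they prove that discrete solutions exist and are quasi-optimal in $H^s$. Their PDE-constrained examples use $X=C^{2,\alpha}$, which excludes Lagrange elements. Their continuity hypothesis on the Hessian has a counterpart in $W^{2,q}$ for the Dirichlet energy [4], but this still excludes corners. Two questions are left open in [7, section 4.2]: the observed higher order in $L^2$, and the coercivity of the Hessian in the example computed there.

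Later estimates for planar problems in which a graph is optimized [8, 13] include the discretization of the state, and they also rest on a second order sufficient condition. The recent papers [5, 11] concern descent methods and gradient flows. Piecewise linear boundaries have been analyzed for a model problem with surface tension [19], and nondegenerate stationary points for Plateau's problem [6].

The present paper works with finite elements of degree $p\ge1$ on quasi-uniform meshes. Coercivity is replaced by strong ellipticity of order $2s\in[1,2]$, where $2s<p+1$, together with remainder estimates in $X=W^{1,\infty}$. For Bernoulli's problem with smooth data, these properties hold at every smooth stationary shape, with $s=1/2$. We distinguish two cases.

First, let $r^\star\in W^{2,\infty}$ be a stationary point whose Hessian has no kernel. For small $h$ there is exactly one discrete solution $r_h$ in a fixed Lipschitz neighborhood of $r^\star$, and

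$$h^{-1}\|r_h-r^\star\|_{L^q}+\|r_h-r^\star\|_{W^{1,q}}\le C\inf_{v\in V_h}\|r^\star-v\|_{W^{1,q}},\qquad 2\le q\le\infty$$

(Theorem 3.6). A smooth boundary is thus found up to Hausdorff distance $O(h^{p+1})$.

Second, let $r^\star$ be a strict local minimizer, possibly degenerate, near which the problem is sufficiently smooth. Then there are discrete local minimizers which converge to $r^\star$, and the objective converges with order $2(p+1-s)$. If the objective grows like the $\mu$th power of the $L^2$-distance, $\mu\ge3$, then the $H^s$-error has order $2(p+1-s)/(\mu-1)$ (Theorem 3.7).

Linearization and finite dimensional reduction are used in the spirit of Brezzi, Rappaz, and Raviart [3]. Two further ingredients are needed. One is a remainder estimate which loses no integrability, although the state may have an unbounded gradient on the discrete domains. For estimates of shape derivatives at nonsmooth domains, compare [14]. The other is the maximum norm stability of a nonlocal Ritz projection. Related estimates are found in [17] for differential operators, in [18] for boundary integral operators, and in [15] for the fractional Laplacian. Our proof combines preconditioning by an operator of opposite order [22] with Wiener's lemma for matrices [12, 21].

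Section 2 establishes the analytic properties of a class of shape functionals. Section 3 takes these as assumptions and develops the approximation theory. Section 4 adds functional constraints and answers the two questions from [7].

## 2. Motivation and background

### 2.1. Shape calculus

Let $M$ be a smooth, closed, connected reference manifold of dimension $d\ge1$. We write $\langle\cdot,\cdot\rangle$ for the $L^2(M)$-pairing, $\|\cdot\|_{t,q}$ for the Sobolev–Slobodeckij norm of $W^{t,q}$, and $q'=q/(q-1)$. Given $s\in[1/2,1]$, put

$$X:=W^{1,\infty}(M),\qquad Y_q:=W^{s_q,q}(M),\qquad s_q:=1-\frac{2(1-s)}q,\qquad 1<q<\infty .$$

Then $Y_2=H^s$ and $s_q+s_{q'}=2s$. The spaces $Y_q$ decrease with $q$, and $W^{1,q}\subset Y_q\subset W^{1-1/q,q}$.

In this section, $M\subset\mathbb R^{d+1}$ is a hypersurface with normal $\widehat{\mathbf n}$, and $r\in X$ describes the boundary $\Gamma_r=\{\mathbf x+r(\mathbf x)\widehat{\mathbf n}(\mathbf x):\mathbf x\in M\}$. We fix $r^\star\in C^\infty(M)$ for which this parametrization is an embedding transversal to $\widehat{\mathbf n}$. Let $\Omega^\star$ be a bounded smooth domain whose boundary is the disjoint union of $\Gamma^\star=\Gamma_{r^\star}$ and a fixed, possibly empty, closed hypersurface $\Sigma$. For $r$ near $r^\star$, let $\Omega_r$ be the corresponding domain. We consider

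$$J(r)=\int_{\Omega_r}j(\mathbf x,u,\nabla u)\,d\mathbf x+\int_{\Gamma_r}\beta\,d\sigma, \tag{2.1}$$

where

$$-\Delta u=f\ \text{ in }\Omega_r,\qquad u=0\ \text{ on }\Gamma_r,\qquad u=u_D\ \text{ on }\Sigma .$$

All data are $C^\infty$. Each derivative of $j$ grows at most polynomially in $(u,\nabla u)$, locally uniformly in $\mathbf x$. The adjoint state $z$ solves $-\Delta z=\operatorname{div}j_{\nabla u}-j_u$ with zero boundary values. For (2.1) we take $s\in\{1/2,1\}$, with $s=1$ if $\beta\not\equiv0$.

### 2.2. Lipschitz perturbations

Define the remainder

$$\mathcal N_{\bar r}(e)[w]:=\nabla J(\bar r+e)[w]-\nabla J(\bar r)[w]-\nabla^2J(\bar r)[e,w].$$

In the next lemma only the base point $\bar r$ has to be regular. The perturbed boundary may have corners and edges.

LEMMA 2.1. *The functional (2.1) is $C^2$ near $r^\star$ in $X$. Let $2\le q<\infty$. Then $\nabla^2J(r^\star)$ is bounded on $Y_q\times Y_{q'}$. Moreover, there is $\delta>0$ such that, uniformly for $\|\bar r-r^\star\|_{C^2}\le\delta$, $\|e\|_X\le\delta$, and $v,w\in X$,*

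$$|\mathcal N_{\bar r}(e)[w]|\lesssim\|e\|_X\|e\|_{Y_q}\|w\|_{Y_{q'}},\tag{R1}$$

$$|\mathcal N_{\bar r}(e)[w]|\lesssim\|e\|_{H^s}^2\|w\|_{C^2}\quad\text{if }w\in C^2,\tag{R2}$$

$$|(\nabla^2J(\bar r+e)-\nabla^2J(\bar r))[v,w]|\lesssim\|e\|_X\|v\|_{Y_q}\|w\|_{Y_q}\quad\text{if }q>2,\tag{R3}$$

$$|(\nabla^2J(\bar r)-\nabla^2J(r^\star))[v,w]|\lesssim\|\bar r-r^\star\|_{C^2}\|v\|_{Y_q}\|w\|_{Y_{q'}}.\tag{R4}$$

*Proof.* The boundary integral has the form $\int_Mb(\mathbf x,r,\nabla r)$ with smooth $b$. For this term $Y_q=W^{1,q}$, and the claims follow from Taylor's formula and Hölder's inequality. We treat the domain integral in three steps.

(i) Extension by local averages [9] gives a linear operator $\mathcal E$ which maps $v$ to a vector field on $\Omega^\star$ that equals $v\widehat{\mathbf n}$ on $\Gamma^\star$ and vanishes near $\Sigma$. It is bounded from $W^{1-1/t,t}$ to $W^{1,t}$ for $1<t\le\infty$, and it preserves Hölder classes. Put $\mathbf V=\mathcal E(r-r^\star)$, $\Phi=\mathrm{id}+\mathbf V$, $\mathbf F=D\Phi$, and $\mathbf B=\mathbf F^{-1}\mathbf F^{-T}\det\mathbf F$. We pull $u$ and $z$ back by $\Phi$ and set $U(r)=(\mathbf V,u,z)$. Then $J(r)=\mathcal L(U(r))$, where

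$$\mathcal L(U)=\int_{\Omega^\star}\big\{j(\Phi,u,\mathbf F^{-T}\nabla u)-f(\Phi)z\big\}\det\mathbf F+\mathbf B\nabla u\cdot\nabla z\,d\mathbf x .$$

Write $|U|_1=|U|+|\nabla U|$. For small $|\mathbf V|_1$, the derivatives of the integrand up to order three are bounded by $C(1+|U|_1)^\nu$ with some integer $\nu\ge1$.

For each $t\in(1,\infty)$, the operator $-\operatorname{div}\mathbf B\nabla:W_0^{1,t}\to W^{-1,t}$ is uniformly invertible if $\|r-r^\star\|_X$ is small. This follows by a Neumann series from the case of the Laplacian; cf. [16]. Only finitely many exponents occur below, and we choose $\delta$ accordingly. In particular, $u$ depends smoothly on $r$ in $W^{1,t}$ for any prescribed $t<\infty$. By the polynomial growth, $r\mapsto U(r)\in W^{1,t}$ and $J$ are $C^2$.

Call $W=(\mathcal Ew,\phi_1,\phi_2)$ with $\phi_i\in H_0^1(\Omega^\star)$ a *lift* of $w$. The state and adjoint equations say that $\partial_z\mathcal L=\partial_u\mathcal L=0$ at $U(r)$. Hence, for every lift $W$ of $w$,

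$$\nabla J(r)[w]=\mathcal L'(U(r))[W],\qquad \nabla^2J(r)[v,w]=\mathcal L''(U(r))[U'(r)v,W].\tag{2.2}$$

(ii) Let $r=\bar r+e$, $U=U(r)$, $\bar U=U(\bar r)$, and $D=|U-\bar U|_1$. The $C^{1,1/2}$ Schauder estimates [10, section 8.11] show that $|\bar U|_1$ is bounded and that

$$\|\bar U-U(r^\star)\|_{1,\infty}\lesssim\|\bar r-r^\star\|_{C^2},\qquad\|U'(\bar r)w\|_{1,\infty}\lesssim\|w\|_{C^2}.\tag{2.3}$$

Both $y=u-\bar u$ and $y=z-\bar z$ have zero boundary values and solve equations of the form

$$-\operatorname{div}\mathbf B\nabla y=F_0+\operatorname{div}F_1 .\tag{2.4}$$

For $u-\bar u$ we have $|F_i|\lesssim|\mathcal Ee|_1$, since $\nabla\bar u$ is bounded. Thus, for $t\ge2$ and $k\ge1$,

$$\big\||u-\bar u|_1^k\big\|_{L^t}\lesssim\|\mathcal Ee\|_{1,kt}^k\lesssim\|e\|_X^{k-1}\|\mathcal Ee\|_{1,t}.$$

For $z-\bar z$ we have $|F_i|\lesssim|\mathcal Ee|_1+|u-\bar u|_1+|u-\bar u|_1^{\nu+1}$. This gives $\|z-\bar z\|_{1,t}\lesssim\|\mathcal Ee\|_{1,t}$. Using this with $kt$ in place of $t$, we obtain

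$$\|D^k\|_{L^t}\lesssim\|e\|_X^{k-1}\|e\|_{Y_t}.\tag{2.5}$$

The derivatives $\dot u,\dot z$ in a direction $v$ also solve equations (2.4). Their data are bounded by $C(1+|U|_1)^\nu$ times $|\mathcal Ev|_1$ and $|\mathcal Ev|_1+|\dot u|_1$, respectively. The weight is bounded in $L^\infty$ at $\bar r$, and in any prescribed $L^t$, $t<\infty$, at $r$. Therefore

$$\|U'(\bar r)v\|_{1,t}\lesssim\|v\|_{Y_t}\quad(1<t<\infty),\qquad\|U'(r)v\|_{1,2}\lesssim\|v\|_{Y_q}\quad(q>2).\tag{2.6}$$

(iii) Boundedness of the Hessian follows from (2.2) and (2.6). Now take $W=U'(\bar r)w$. Since $U-\bar U$ is a lift of $e$, (2.2) and the symmetry of second derivatives give

$$\mathcal N_{\bar r}(e)[w]=\mathcal L'(U)[W]-\mathcal L'(\bar U)[W]-\mathcal L''(\bar U)[U-\bar U,W].$$

The modulus of the right-hand side is at most $C\int(D^2+D^{\nu+2})|W|_1$. Estimate (R1) follows from (2.5) with $t=q$ and (2.6) with $t=q'$. Estimate (R2) follows from (2.5) with $t=2$, $k\in\{1,1+\nu/2\}$, and (2.3).

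In the same way,

$$(\nabla^2J(r)-\nabla^2J(\bar r))[v,w]=(\mathcal L''(U)-\mathcal L''(\bar U))[U'(r)v,U'(\bar r)w].$$

This is bounded by $C\int(D+D^{\nu+1})|U'(r)v|_1|U'(\bar r)w|_1$. Hölder's inequality with the exponents $2q/(q-2)$, $2$, $q$ proves (R3). For the pair $\bar r,r^\star$ we may use the exponents $\infty,q,q'$ by (2.3), which proves (R4). ∎

### 2.3. The shape Hessian

We call a classical pseudodifferential operator *strongly elliptic* if its principal symbol is positive. The following facts are standard consequences of shape calculus.

LEMMA 2.2. *For noninteger $\alpha>2$, the gradient of (2.1) is a $C^1$ map from a neighborhood of $r^\star$ in $C^{\alpha+2s}(M)$ to $C^\alpha(M)$. Its derivative at $r^\star$ is a classical pseudodifferential operator of order at most $2s$. If $\beta>0$ on $\Gamma^\star$, this operator is strongly elliptic of order two.*

*Proof.* Let $\mathbf n$ be the outer normal of $\Gamma_r$, let $\kappa$ be the sum of its principal curvatures, and put $w_n=w\,\widehat{\mathbf n}\cdot\mathbf n$. Integration by parts in (2.2) gives Hadamard's formula

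$$\nabla J(r)[w]=\int_{\Gamma_r}\big(j-j_{\nabla u}\cdot\nabla u-\nabla u\cdot\nabla z+\partial_{\mathbf n}\beta+\kappa\beta\big)w_n\,d\sigma .\tag{2.7}$$

By Schauder theory, $r\mapsto U(r)$ is smooth from $C^{\alpha+1}$ to $C^{\alpha+1}$. This proves the first claim.

The derivative of (2.7) in a direction $v$ consists of a differential operator of order at most $2s$ applied to $v$, and of smooth multiples of the traces of $\nabla u'$ and $\nabla z'$. The local shape derivatives $u',z'$ vanish on $\Sigma$ and satisfy

$$\Delta u'=0,\quad-\Delta z'=\mathcal Du'\ \text{ in }\Omega^\star,\qquad u'=-v_n\partial_{\mathbf n}u,\quad z'=-v_n\partial_{\mathbf n}z\ \text{ on }\Gamma^\star .$$

Here $\mathcal D$ is a second order differential operator with smooth coefficients. By the composition rules for Poisson, Green, and trace operators [2], the traces of $\nabla u'$ and $\nabla z'$ are classical operators of order one in $v$. The only second order term stems from $\kappa\beta$ and has principal part $-\beta\Delta_{\Gamma^\star}v_n$. ∎

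Consider in particular $\beta=0$ and $j=|\nabla u|^2-2fu+g$. Bernoulli's problem corresponds to $g>0$. Here $z=0$, and the density in (2.7) is $g-|\nabla u|^2$. It vanishes on a stationary boundary, so that differentiation gives

$$\nabla^2J(r^\star)[v,v]=2\int_{\Omega^\star}|\nabla u'|^2d\mathbf x+\int_{\Gamma^\star}\partial_{\mathbf n}\big(g-|\nabla u|^2\big)v_n^2\,d\sigma .\tag{2.8}$$

The first term is twice the Dirichlet-to-Neumann form of $v_n\partial_{\mathbf n}u$, and $(\partial_{\mathbf n}u)^2=g$. Hence the Hessian is strongly elliptic of order one whenever $g>0$ on $\Gamma^\star$, regardless of the sign of the second term.

## 3. Approximation theory

### 3.1. Assumptions on the functional

Let $s\in[1/2,1]$, and let $J$ be any functional with the following properties.

**(A1)** $J$ is $C^2$ in an $X$-neighborhood of $r^\star\in W^{2,\infty}(M)$, and $\nabla J(r^\star)=0$.

**(A2)** $a(v,w):=\nabla^2J(r^\star)[v,w]=\langle Av,w\rangle$, where $A$ is a strongly elliptic classical pseudodifferential operator of order $2s$.

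**(A3)** For each $q\in[2,\infty)$, the estimates (R1)–(R3) hold at $\bar r=r^\star$ for small $\|e\|_X$.

We abbreviate $\mathcal N=\mathcal N_{r^\star}$ and call $r^\star$ *nondegenerate* if $\ker A=\{0\}$.

We use three facts on pseudodifferential operators [23, Chapters 7 and 13]. An operator of order $m$ lowers the smoothness index by $m$ in the Bessel potential scales ($1<q<\infty$) and the Hölder–Zygmund scale, and by interpolation in the Besov scales. For $m>-d$, its kernel is $O(\operatorname{dist}^{-d-m})$ off the diagonal. The inverse of an invertible elliptic operator is pseudodifferential of order $-m$.

By Gårding's inequality, $A$ has finitely many nonpositive eigenvalues, and their eigenfunctions are smooth. Let $S$ be a large multiple of the orthogonal projection onto these eigenfunctions. Then $A_0=A+S$ defines an $H^s$-coercive form $a_0$. Both forms are bounded on $Y_q\times Y_{q'}$, and $A_0:Y_q\to(Y_{q'})^*$ is an isomorphism.

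### 3.2. Ritz–Galerkin discretization

Let $V_h\subset X$ be finite dimensional spaces, and let $p\ge1$ be an integer with

$$p+1>2s.\tag{3.1}$$

Constants never depend on $h$. They may depend on $q$, as may the meaning of "small $h$". We assume the following.

**(V1)** There are points $x_i\in M$ such that every ball of radius $h$ contains at most $C$ of them, and the balls $B(x_i,Ch)$ cover $M$. There are a basis $\varphi_i$ of $V_h$ and functions $\psi_i$, both supported in $B(x_i,Ch)$, with

$$\langle\varphi_i,\psi_j\rangle=\delta_{ij},\qquad\|\varphi_i\|_{0,\infty}+h\|\varphi_i\|_{1,\infty}+h^d\|\psi_i\|_{0,\infty}\le C.$$

**(V2)** For $x\in M$, $1\le q\le\infty$, and $m=1,\dots,p+1$, the projection $\Pi v=\sum_i\langle v,\psi_i\rangle\varphi_i$ satisfies

$$\|v-\Pi v\|_{L^q(B(x,h))}+h\|\nabla(v-\Pi v)\|_{L^q(B(x,h))}\lesssim h^m\|v\|_{W^{m,q}(B(x,C'h))}.$$

Periodic splines and continuous Lagrange elements lifted to $M$, of degree $p$ on quasi-uniform meshes, have these properties. Summation and interpolation give $\|\sum c_i\varphi_i\|_{0,q}\sim h^{d/q}\|c\|_{\ell^q}$ and the usual estimates

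$$\|v-\Pi v\|_{t,q}\lesssim h^{m-t}\|v\|_{m,q},\qquad\|v_h\|_{t_1,q_1}\lesssim h^{t-t_1-d/q+d/q_1}\|v_h\|_{t,q}\tag{3.2}$$

for $v_h\in V_h$, $0\le t\le t_1\le1$, $t\le m\le p+1$, and $q\le q_1$.

The discrete problem is to find $r_h\in V_h$ with

$$\nabla J(r_h)[w]=0\quad\text{for all }w\in V_h.\tag{3.3}$$

### 3.3. The linearized problem

Put

$$\rho_{ij}=\operatorname{dist}(x_i,x_j)/h,\qquad\theta=\min\{1/2,\,p+1-2s\}>0,\qquad\omega_{ij}=(1+\rho_{ij})^{-d-\theta}.$$

For $R\ge1$ there are $O(R^d)$ indices $j$ with $\rho_{ij}\le R$. Hence $\sum_j\omega_{ij}\lesssim1$ and $\sum_k\omega_{ik}\omega_{kj}\lesssim\omega_{ij}$.

The next lemma is of the type proved in [12, 21]. Since we need uniformity in $h$, we give the cutoff argument, which goes back to Sjöstrand; see [21].

LEMMA 3.1. *If a square matrix $T$ satisfies $|T_{ij}|\lesssim\omega_{ij}$ and $\|c\|_{\ell^2}\lesssim\|Tc\|_{\ell^2}$ for all $c$, then $\|c\|_{\ell^q}\lesssim\|Tc\|_{\ell^q}$ for $1\le q\le\infty$.*

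*Proof.* For $K\ge1$ let $\zeta^k_i=(1-\rho_{ik}/K)_+$ and $m=\max_k\|\zeta^kc\|_{\ell^2}$. Fix $k$ and set $\sigma_{ij}=\omega_{ij}|\zeta_i^k-\zeta_j^k|$. Since $\sigma_{ij}\le\omega_{ij}\min\{1,\rho_{ij}/K\}$, all row and column sums are $O(K^{-\theta})$. If $\rho_{jk}\ge2K$, we also have $\sum_i\sigma_{ij}\lesssim K^d\rho_{jk}^{-d-\theta}$. The Cauchy–Schwarz inequality gives

$$\|T\zeta^kc-\zeta^kTc\|_{\ell^2}^2\lesssim K^{-2\theta}\sum_j(1+\rho_{jk}/K)^{-d-\theta}c_j^2\lesssim K^{-2\theta}m^2.$$

For the last step, split the indices with $\rho_{jk}\le2^nK$ into $O(2^{nd})$ groups of $\rho$-diameter at most $K/2$. On each group, $\sum c_j^2\le4m^2$.

It follows that $m\lesssim K^{d/2}\|Tc\|_{\ell^\infty}+K^{-\theta}m$. For a fixed large $K$ we obtain $\|c\|_{\ell^\infty}\le m\lesssim\|Tc\|_{\ell^\infty}$. The transpose satisfies the same hypotheses, so $T^{-1}$ is also bounded on $\ell^1$. Interpolation completes the proof. ∎

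Let $R_h$ be the $a_0$-orthogonal projection onto $V_h$.

LEMMA 3.2. *Let $2\le q\le\infty$ and $t=1$, or let $2\le q<\infty$ and $t=s_q$. Then*

$$h^{-t}\|v-R_hv\|_{0,q}+\|v-R_hv\|_{t,q}\lesssim\inf_{v_h\in V_h}\|v-v_h\|_{t,q}.$$

*Proof.* (i) Choose balls $B_i$ around $x_i$, whose radius is a fixed multiple of $h$, and a partition of unity $\chi_i$ supported in $\frac12B_i$ with $|\nabla\chi_i|\lesssim1/h$. Define

$$[v]_i=h^{-d/2}\big(\|v\|_{L^2(B_i)}+h^s|v|_{H^s(B_i)}\big).$$

Then $\|\chi_iv\|_{H^s}\lesssim h^{d/2-s}[v]_i$ and $\|\chi_iv\|_{L^1}\lesssim h^d[v]_i$. We use the continuity of $a_0$ for neighboring balls and the kernel bound for distant ones. This yields

$$|a_0(v,w)|\lesssim h^{d-2s}\sum_{j,k}\omega_{jk}[v]_j[w]_k.\tag{3.4}$$

In the cases considered, either $t>s$, or $t=s=1$, or $(t,q)=(s,2)$. Hence $|v|_{H^s(B_i)}\lesssim h^{t-s+d/2-d/q}|v|_{W^{t,q}(B_i)}$ by scaling. The balls have bounded overlap, and so

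$$h^{d/q}\|([v]_i)\|_{\ell^q}\lesssim\|v\|_{0,q}+h^t\|v\|_{t,q}.\tag{3.5}$$

(ii) Let $G_i=A_0^{-1}\psi_i$ and $g_i=G_i-\Pi G_i$. From $\|G_i\|_{H^{2s}}\lesssim h^{-d/2}$ and (3.2) we get $[g_i]_k\lesssim h^{2s-d}$ for all $k$. If $\rho_{ik}$ exceeds a suitable constant, the kernel bound shows that the derivatives of $G_i$ up to order $p+1$ are $O((h\rho_{ik})^{2s-d-p-1})$ near $B_k$. Then (V2) gives $[g_i]_k\lesssim h^{2s-d}\rho_{ik}^{2s-d-p-1}$. Thus $[g_i]_k\lesssim h^{2s-d}\omega_{ik}$ in all cases, and (3.4) implies

$$|a_0(v,g_i)|\lesssim\sum_j\omega_{ij}[v]_j.\tag{3.6}$$

(iii) Define $T=\Pi A_0^{-1}\Pi^*A_0$ on $V_h$, where $\Pi^*$ is the $L^2$-adjoint of $\Pi$. Explicitly,

$$Tv=\sum_ia_0(v,\Pi G_i)\varphi_i=v-\sum_ia_0(v,g_i)\varphi_i .$$

By (3.6), its matrix satisfies $|T_{ij}|\lesssim\omega_{ij}$.

For $v\in V_h$ put $y=A_0^{-1}\Pi^*A_0v$, so that $a_0(y,w)=a_0(v,\Pi w)$ for all $w\in H^s$. The choice $w=v$ gives $\|v\|_{a_0}\le\|y\|_{a_0}$. The choice $w=y$ gives $\|y\|_{a_0}^2=a_0(v,Tv)$. Consequently $\|v\|_{a_0}\le\|Tv\|_{a_0}$.

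Moreover, $v-Tv=\Pi A_0^{-1}(I-\Pi^*)A_0v$. By duality from (3.2), the operator $I-\Pi^*:H^{-s}\to H^{-2s}$ has norm $O(h^s)$. Therefore

$$\|v\|_{L^2}\lesssim\|Tv\|_{L^2}+h^s\|v\|_{H^s}\lesssim\|Tv\|_{L^2}+h^s\|Tv\|_{H^s}\lesssim\|Tv\|_{L^2}.$$

Lemma 3.1 now shows that $\|v\|_{0,q}\lesssim\|Tv\|_{0,q}$ on $V_h$.

(iv) Let $v\in W^{t,q}$ and $y=v-\Pi v$. Since $a_0(y,G_i)=\langle y,\psi_i\rangle=0$, we have

$$TR_hy=\sum_ia_0(y,\Pi G_i)\varphi_i=-\sum_ia_0(y,g_i)\varphi_i.$$

Step (iii), (3.6), (3.5), and (3.2) give $\|R_hy\|_{0,q}\lesssim h^t\|v\|_{t,q}$. As $v-R_hv=y-R_hy$, the inverse estimate proves the assertion with $\|v\|_{t,q}$ on the right. Finally, replace $v$ by $v-v_h$. ∎

LEMMA 3.3. *For $2\le q<\infty$,*

$$\|v\|_{Y_q}\lesssim\sup_{0\ne w\in V_h}\frac{a_0(v,w)}{\|w\|_{Y_{q'}}}\quad\text{for all }v\in V_h.\tag{3.7}$$

*If $\ker A=\{0\}$ and $h$ is small, the same holds with $a$ in place of $a_0$.*

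*Proof.* Extend $a_0(v,\cdot)|_{V_h}$ to $F\in(Y_{q'})^*$ with the same norm. Then $v=R_hA_0^{-1}F$, and (3.7) follows from Lemma 3.2.

For $a$ we use a compactness argument in the manner of Schatz [20]. If the claim failed, there would be a sequence $h\to0$ and $v_h\in V_h$ with $\|v_h\|_{Y_q}=1$ for which the supremum tends to zero. A subsequence converges weakly to some $v$. For smooth $w$ we find $a(v,w)=\lim a(v_h,\Pi w)=0$, whence $v=0$. Thus $Sv_h\to0$ uniformly, which contradicts (3.7). ∎

### 3.4. Existence of approximate solutions

In this subsection only, $X$ is an arbitrary Banach space, continuously embedded in normed spaces $Y$ and $Z$. Let $J$ be $C^1$ on a neighborhood of the ball $\|r-r^\star\|_X\le\delta$. Let $a$ be a bilinear form on $Y\times Z$ with bound $C_S$, and let $V\subset X$ be finite dimensional. Suppose that

$$|\nabla J(r^\star+e)[w]-a(e,w)|\le\eta(\|e\|_X)\|e\|_Y\|w\|_Z,\qquad\sup_{0\ne w\in V}\frac{a(v,w)}{\|w\|_Z}\ge\gamma\|v\|_Y\tag{3.8}$$

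for $\|e\|_X\le\delta$ and $v,w\in V$, where $\gamma>0$ and $\eta\le\gamma/2$ on $[0,\delta]$. Let $P$ be the Galerkin projection onto $V$ for $a$, and set

$$\Lambda=1+\frac{2C_S}\gamma,\qquad E=\sup_{0\ne v\in V}\frac{\|v\|_X}{\|v\|_Y},\qquad\Theta=\min_{v\in V}\big\{\|r^\star-v\|_X+\Lambda E\|r^\star-v\|_Y\big\}.$$

THEOREM 3.4. *Assume (3.8). Every stationary point $r_V=r^\star+e$ of $J|_V$ with $\|e\|_X\le\delta$ satisfies*

$$\|e\|_Y\le(1+\Lambda)\inf_{v\in V}\|r^\star-v\|_Y,\qquad\|e\|_X\le\Theta,\qquad\|r_V-Pr^\star\|_Y\le\frac{\eta(\|e\|_X)}\gamma\|e\|_Y .$$

*If $\Theta\le\delta$, such a point exists.*

*Proof.* For $r\in V$ with $\|r-r^\star\|_X\le\delta$, define $\Psi(r)\in V$ by

$$a(\Psi(r),w)=a(r,w)-\nabla J(r)[w]\quad\text{for all }w\in V.$$

The fixed points of $\Psi$ are the stationary points. For $v\in V$,

$$a(\Psi(r)-v,w)=a(r^\star-v,w)-\big\{\nabla J(r)[w]-a(r-r^\star,w)\big\}.$$

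Taking $r=r_V$ and $v=Pr^\star$ gives the third estimate. In general, (3.8) yields

$$\|\Psi(r)-v\|_Y\le\tfrac\Lambda2\|r^\star-v\|_Y+\tfrac12\|r-v\|_Y.$$

At a fixed point, $\|r_V-v\|_Y\le\Lambda\|r^\star-v\|_Y$, and the first two estimates follow.

Now let $v$ attain $\Theta\le\delta$. The set $\{r\in V:\|r-v\|_Y\le\Lambda\|r^\star-v\|_Y\}$ lies in the domain of $\Psi$ and is mapped continuously into itself. Brouwer's theorem provides a fixed point. ∎

*Remark 3.5.* The hypotheses on $J$ in [7] imply (3.8) with $Y=Z=H^s$ and $\eta(0+)=0$. The proof of [7, Theorem 3.7] derives $\Theta\to0$ from its hypotheses on the trial spaces and on $r^\star$, using the $L^2$-projection of $r^\star$ as $v$. Theorem 3.4 thus recovers the existence and convergence results of that paper.

In the same setting it also gives $\|e\|_X\to0$ and $\|e\|_a\le(1+o(1))\inf_v\|r^\star-v\|_a$. The classical Aubin–Nitsche lemma for $P$ further yields

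$$\|e\|_{L^2}\lesssim\Big(\eta(\|e\|_X)+\sup_{\|\psi\|_{L^2}=1}\inf_{v\in V}\|A^{-1}\psi-v\|_{H^s}\Big)\|e\|_{H^s},$$

where $A$ is the operator of $a$.

The choice $Y=H^s$ is not sufficient for our purposes. For linear elements, $X=W^{1,\infty}$, and $s=1/2$, it gives only $\Theta\lesssim h^{1-d/2}$, which does not tend to zero for surfaces. We therefore use $Y=Y_q$ with large $q$.

### 3.5. Convergence

We return to $X=W^{1,\infty}(M)$ and put

$$\varepsilon_h=\inf_{v\in V_h}\|r^\star-v\|_{H^s},\qquad\tau_h=h^{p+1-s}.$$

THEOREM 3.6. *Assume (A1)–(A3), (V1), (V2), and (3.1), and let $r^\star$ be nondegenerate. There is $\delta>0$ such that, for small $h$, problem (3.3) has exactly one solution with $\|r_h-r^\star\|_{1,\infty}\le\delta$. The error $e=r_h-r^\star$ satisfies*

$$\|e\|_{H^s}\lesssim\varepsilon_h,\qquad|J(r_h)-J(r^\star)|\lesssim\varepsilon_h^2,\tag{3.9}$$

$$|\langle e,\psi\rangle|\le C_\psi\,\varepsilon_h(\varepsilon_h+\tau_h)\quad\text{for }\psi\in C^\infty(M),\tag{3.10}$$

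$$h^{-1}\|e\|_{0,q}+\|e\|_{1,q}\lesssim\inf_{v\in V_h}\|r^\star-v\|_{1,q}\quad\text{for }2\le q\le\infty .\tag{3.11}$$

*If $a$ is positive, then $r_h$ is a strict local minimizer of $J$ on $V_h$.*

*Proof.* We proceed in four steps.

(i) Let $q_0=4(d+1)$. Then $s_{q_0}-d/q_0\ge3/4$. Hence $Y_{q_0}\subset L^\infty$, and $\|v\|_X\lesssim h^{-1/4}\|v\|_{Y_{q_0}}$ on $V_h$. By (R1) and Lemma 3.3, condition (3.8) holds for $Y=Y_{q_0}$ and $Z=Y_{q_0'}$, with $\gamma$ and $\delta$ independent of $h$. Since $\|r^\star-\Pi r^\star\|_X\lesssim h$, we have $\Theta\lesssim h^{3/4}$.

By Theorem 3.4, a solution exists in the $\delta$-ball, and every such solution satisfies the first of the estimates

$$\|e\|_X\lesssim h^{3/4},\qquad\|e\|_{Y_q}\lesssim\inf_{v\in V_h}\|r^\star-v\|_{Y_q}\quad(2\le q<\infty).\tag{3.12}$$

Since $\|e\|_X\to0$, we may apply that theorem again with $Y_q$ and $Y_{q'}$, which gives the second estimate. By (R1) with $q=2$,

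$$J(r_h)-J(r^\star)=\tfrac12a(e,e)+\int_0^1\mathcal N(te)[e]\,dt=\tfrac12a(e,e)+O\big(h^{3/4}\|e\|_{H^s}^2\big).\tag{3.13}$$

This proves (3.9).

(ii) Choose $q_1>2$ so close to $2$ that $\|v\|_{Y_{q_1}}\lesssim h^{-1/4}\|v\|_{H^s}$ on $V_h$. If $\|r-r^\star\|_X\lesssim h^{3/4}$, then (R3) gives

$$|\nabla^2J(r)[v,w]-a(v,w)|\lesssim h^{1/4}\|v\|_{H^s}\|w\|_{H^s}\quad\text{for }v,w\in V_h.\tag{3.14}$$

Let $v$ be the difference of two solutions in the $\delta$-ball. Integrating the Hessian along the segment between them, we get $|a(v,w)|\lesssim h^{1/4}\|v\|_{H^s}\|w\|_{H^s}$ for all $w\in V_h$. Lemma 3.3 implies $v=0$ for small $h$. If $a$ is positive, it is coercive, and (3.14) shows that $\nabla^2J(r_h)$ is positive definite on $V_h$.

(iii) Let $y=A^{-1}\psi$, which is smooth. Since $a(e,w)=-\mathcal N(e)[w]$ for $w\in V_h$,

$$\langle e,\psi\rangle=a(e,y-\Pi y)+\mathcal N(e)[y-\Pi y]-\mathcal N(e)[y].$$

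By (R1) and (3.2), the first two terms are $O(\varepsilon_h\tau_h\|y\|_{H^{p+1}})$. By (R2), the last is $O(\varepsilon_h^2\|y\|_{C^2})$. This proves (3.10). As $\varepsilon_h+\tau_h\lesssim h$, it follows that $\|Se\|_{L^\infty}\lesssim h\varepsilon_h$.

(iv) Denote the infimum in (3.11) by $b_q$. Then $\varepsilon_h\lesssim b_q\lesssim b_\infty\lesssim h$. The function $y_h=r_h-R_hr^\star\in V_h$ satisfies

$$a_0(y_h,w)=\langle Se,w\rangle-\mathcal N(e)[w]\quad\text{for all }w\in V_h.$$

From (3.7), (R1), and (3.12) we infer

$$\|y_h\|_{Y_q}\lesssim(h+\|e\|_X)\,b_q,\qquad2\le q<\infty .\tag{3.15}$$

For $q=q_0$ this gives $\|y_h\|_X\lesssim h^{1/2}b_\infty$. Lemma 3.2 then improves (3.12) to $\|e\|_X\lesssim b_\infty\lesssim h$.

Inserting this into (3.15), we obtain $\|y_h\|_{0,q}\lesssim hb_q$ for finite $q$. The same holds for $q=\infty$, because $Y_{q_0}\subset L^\infty$. The inverse estimate gives $\|y_h\|_{1,q}\lesssim b_q$. Since $e=y_h+(R_hr^\star-r^\star)$, Lemma 3.2 completes the proof. ∎

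For $r^\star\in W^{p+1,\infty}$ the rates are $h^p$ in $W^{1,\infty}$ and $h^{p+1}$ in $L^\infty$. The objective and smooth moments of the boundary converge like $h^{2(p+1-s)}$.

### 3.6. Degenerate minimizers

To admit a kernel, we need information at neighboring smooth shapes.

**(A4)** There is $\alpha>p+1$ with $\alpha,\alpha+2s\notin\mathbb N$ such that $r^\star\in C^{\alpha+2s}$ and $\nabla J$ is a $C^1$ map from a neighborhood of $r^\star$ in $C^{\alpha+2s}$ to $C^\alpha$. For each $q\in[2,\infty)$, the estimates (R1)–(R4) hold uniformly for $\bar r$ near $r^\star$ in $C^{\alpha+2s}$ and small $\|e\|_X$.

By Lemmas 2.1 and 2.2, all functionals (2.1) satisfy (A4).

THEOREM 3.7. *Assume (A1)–(A4), (V1), (V2), and (3.1). Let $r^\star$ be a strict local minimizer of $J$ in $C^{\alpha+2s}$. For small $h$, there are local minimizers $r_h$ of $J$ on $V_h$ with*

$$\|r_h-r^\star\|_{1,\infty}\to0,\qquad0\le J(r_h)-J(r^\star)\lesssim\varepsilon_h^2 .$$

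*If $J(r)-J(r^\star)\ge c\|r-r^\star\|_{L^2}^\mu$ near $r^\star$ in $C^{\alpha+2s}$, with $c>0$ and $\mu\ge2$, then*

$$\|r_h-r^\star\|_{H^s}\lesssim\tau_h+\tau_h^{2/(\mu-1)}.\tag{3.16}$$

*Proof.* (i) Let $Q$ be the $L^2$-projection onto $\ker A$, and write $|\cdot|$ for the $L^2$-norm on this finite dimensional space. Minimality implies $A\ge0$, so we may take $A_0=A+Q$. For $\xi\in\ker A$ define

$$J_\xi(r)=J(r)+\tfrac12|Q(r-r^\star)-\xi|^2 .$$

The operator $A_0:C^{\alpha+2s}\to C^\alpha$ is an isomorphism. The implicit function theorem gives a $C^1$ family $r(\xi)\in C^{\alpha+2s}$ of stationary points of $J_\xi$, with $r(0)=r^\star$.

Restrict $\xi$ to a small ball $|\xi|\le\xi_0$. By (R4), the Hessian of $J_\xi$ at $r(\xi)$ is uniformly coercive and inherits (3.7) for $q=2$ and $q=q_0$. By (A4), its inverse is uniformly bounded from $C^\alpha$ to $C^{\alpha+2s}$. The quadratic penalty does not affect (R1)–(R3). Hence steps (i)–(iii) of the preceding proof, with $q\in\{2,q_0\}$ in (3.12), apply to $J_\xi$ uniformly in $\xi$. They give locally unique discrete stationary points $r_h(\xi)$ with positive definite Hessian. The errors $e_\xi=r_h(\xi)-r(\xi)$ satisfy

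$$\|e_\xi\|_X\lesssim h^{3/4},\qquad\|e_\xi\|_{H^s}\lesssim\tau_h,\qquad|Qe_\xi|\lesssim\tau_h^2,\qquad\|e_0\|_{H^s}\lesssim\varepsilon_h.\tag{3.17}$$

By uniqueness and the implicit function theorem, $r_h(\cdot)$ is $C^1$.

(ii) Put $\mathcal J(\xi)=J_\xi(r(\xi))$ and $\mathcal J_h(\xi)=J_\xi(r_h(\xi))$. Stationarity gives $\nabla\mathcal J(\xi)=\xi-Q(r(\xi)-r^\star)$, and likewise for $\mathcal J_h$. From (3.17) and (3.13) we obtain

$$|\nabla(\mathcal J_h-\mathcal J)|\lesssim\tau_h^2,\qquad0\le\mathcal J_h(\xi)-\mathcal J(\xi)\lesssim\|e_\xi\|_{H^s}^2.\tag{3.18}$$

Moreover, $\mathcal J(\xi)\ge J(r(\xi))\ge J(r^\star)=\mathcal J(0)$. Equality throughout forces $r(\xi)=r^\star$ and then $\xi=0$.

Let $\xi_h$ minimize $\mathcal J_h$ on $|\xi|\le\xi_0$. Then

$$\mathcal J(\xi_h)-\mathcal J(0)\le(\mathcal J-\mathcal J_h)(\xi_h)-(\mathcal J-\mathcal J_h)(0)\lesssim\tau_h^2|\xi_h|.\tag{3.19}$$

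Thus $\xi_h\to0$, and $\xi_h$ is an interior point for small $h$. Set $r_h=r_h(\xi_h)$. By (3.17), $r_h\to r^\star$ in $X$. The equation $\nabla\mathcal J_h(\xi_h)=0$ reads $\xi_h=Q(r_h-r^\star)$, so that $J(r_h)=\mathcal J_h(\xi_h)$. This value lies between $\mathcal J(0)$ and $\mathcal J_h(0)$, and (3.18) gives the bound for the objective.

(iii) The Hessian of $J_\xi$ at a given point does not depend on $\xi$. Hence all $J_\xi$ are convex on one ball around $r_h$ in $V_h$. If $v\in V_h$ is close to $r_h$ and $\xi=Q(v-r^\star)$, then both $v$ and $r_h(\xi)$ lie in that ball. Therefore

$$J(v)=J_\xi(v)\ge\mathcal J_h(\xi)\ge\mathcal J_h(\xi_h)=J(r_h),$$

and $r_h$ is a local minimizer.

Finally, assume the growth condition. At least one of $|Q(r(\xi)-r^\star)|$ and $|Q(r(\xi)-r^\star)-\xi|$ is not smaller than $|\xi|/2$. Hence $\mathcal J(\xi)-\mathcal J(0)\gtrsim|\xi|^\mu$, and (3.19) gives $|\xi_h|\lesssim\tau_h^{2/(\mu-1)}$. Together with (3.17) and $\|r(\xi_h)-r^\star\|_{H^s}\lesssim|\xi_h|$, this proves (3.16). ∎

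*Remark 3.8.* For even $\mu\ge4$, the exponent in (3.16) cannot be improved under the stated assumptions. Take uniform splines on the unit circle, and define the $H^s$-norm by the Fourier weights $(1+k^2)^s$. With $m(r)$ denoting the mean value, let

$$J(r)=m(r)^\mu+\tfrac12\|r-m(r)-(1+m(r))\cos\|_{H^s}^2 .$$

All hypotheses hold at $r^\star=\cos$. Eliminating the mean-free part of $r_h$ from (3.3) leaves $\mu m^{\mu-1}+(1+m)\varepsilon_h^2=0$ for $m=m(r_h)$. Since $\varepsilon_h\sim\tau_h$, we find $|m|\sim\tau_h^{2/(\mu-1)}$. In particular, quasi-optimality can fail at a degenerate minimizer.

## 4. Constrained problems

### 4.1. Functional constraints

Let $J,J_1,\dots,J_L$ be functionals (2.1) with a common admissible value of $s$. Let $(r^\star,\lambda^\star)$ be a stationary point of

$$\mathsf L(r,\lambda)=J(r)+\sum_{i=1}^L\lambda_i(J_i(r)-c_i),$$

and put $a=\nabla_r^2\mathsf L(r^\star,\lambda^\star)$.

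COROLLARY 4.1. *Assume (V1), (V2), and (3.1). Let $a$ be strongly elliptic of order $2s$, and let the full Hessian of $\mathsf L$ have trivial kernel. For small $h$, $\mathsf L$ has exactly one stationary point $(r_h,\lambda_h)$ on $V_h\times\mathbb R^L$ in a fixed neighborhood of $(r^\star,\lambda^\star)$. It satisfies (3.9)–(3.11) and $|\lambda_h-\lambda^\star|\lesssim\varepsilon_h(\varepsilon_h+\tau_h)$.*

*The kernel is trivial if the $\nabla J_i(r^\star)$ are linearly independent and $a$ is coercive on their common null space. In that case $r_h$ is a strict local minimizer of the discrete constrained problem.*

*Proof.* Replace every function space by its product with $\mathbb R^L$. On the second factor, let $\Pi$ and $R_h$ be the identity and let $a_0$ be the Euclidean product. By (2.7), the $\nabla J_i(r^\star)$ have smooth densities. Hence the full Hessian again differs from $a_0$ by a smoothing operator of finite rank.

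For an increment $(e,\dot\lambda)$ and a test pair $(w,\omega)$, the remainder of $\mathsf L$ is that of $\mathsf L(\cdot,\lambda^\star)$ plus

$$\sum_i\dot\lambda_i\big(\nabla J_i(r^\star+e)-\nabla J_i(r^\star)\big)[w]+\sum_i\omega_i\big(J_i(r^\star+e)-J_i(r^\star)-\nabla J_i(r^\star)[e]\big).$$

By Lemma 2.1, this is $O(|\dot\lambda|\|e\|_{Y_q}\|w\|_{Y_{q'}}+|\omega|\|e\|_{H^s}^2)$. So (R1) and (R2) persist. The additional terms in (R3) involve the same gradient differences and $\dot\lambda_i\nabla^2J_i(r^\star+e)$, and Lemma 2.1 bounds them as required. The proofs of Lemma 3.3 and Theorem 3.6 now apply. The bound for $\lambda_h$ is (3.10) for the coordinate functionals, and $\mathsf L=J$ at stationary points.

Under the last hypotheses, a kernel element $(v,\dot\lambda)$ satisfies $\nabla J_i(r^\star)[v]=0$ and $a(v,v)=0$. Thus $v=0$, and then $\dot\lambda=0$. Furthermore, $a(v,v)+c\sum_i(\nabla J_i(r^\star)[v])^2$ is coercive for large $c$. By (3.14), the corresponding form at $(r_h,\lambda_h)$ is positive definite on $V_h$. This implies the finite dimensional sufficient condition. ∎

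### 4.2. The torsion problem

We finally consider the problem of Banichuk and Karihaloo [1] with the data of [7, section 4.2]. The torsional rigidity $2\int_\Omega u$ of a planar domain, where $-\Delta u=2$ and $u|_{\partial\Omega}=0$, is maximized subject to

$$\int_\Omega1=\pi,\qquad\int_\Omega y^2=\frac{\sqrt2\,\pi}4,\qquad\int_\Omega x=\int_\Omega y=0.$$

Here $M$ is the unit circle and $s=1/2$.

THEOREM 4.2. *At the ellipse with semiaxes $a_1=2^{-1/4}$ and $a_2=2^{1/4}$, the constraint gradients are linearly independent. The Hessian of the Lagrangian is strongly elliptic of order one and $H^{1/2}$-coercive on their common null space.*

*Proof.* The negative torsional rigidity equals $\int_\Omega|\nabla u|^2-4u$. Take the multipliers $8\sqrt2/9$, $-4/9$, $0$, $0$. Up to a constant, the Lagrangian is then the functional considered in (2.8), with $f=2$ and $g=(8\sqrt2-4y^2)/9$. On the ellipse,

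$$u=\frac{\sqrt2}3\Big(1-\sqrt2\,x^2-\frac{y^2}{\sqrt2}\Big),\qquad g-|\nabla u|^2=\frac83u .$$

This confirms stationarity, and $g>0$ on $\Gamma^\star$ gives strong ellipticity.

Parametrize $\Gamma^\star$ by $(a_1\cos t,a_2\sin t)$ and put $\phi=u'|_{\Gamma^\star}=|\nabla u|v_n$. The map $v\mapsto\phi$ is an isomorphism of $H^{1/2}$. A direct computation gives $|\nabla u|\,dt=\frac{2\sqrt2}3\,d\sigma$, so that $v_n\,d\sigma=\frac3{2\sqrt2}\phi\,dt$. Hence (2.8) becomes

$$a(v,v)=2\int_{\Omega^\star}|\nabla u'|^2d\mathbf x-2\sqrt2\int_0^{2\pi}\phi^2dt .$$

The constraint gradients are nonzero multiples of the integrals of $\phi$ against $1$, $\sin^2t$, $\cos t$, and $\sin t$. They are therefore independent, and on their null space

$$\phi=\sum_{m\ge2}(\alpha_m\cos mt+\beta_m\sin mt).$$

Let $\varrho=(a_1-a_2)/(a_1+a_2)$. The map $x+iy=\frac12(a_1+a_2)(\zeta+\varrho/\zeta)$ is conformal near the unit circle and sends $e^{it}$ to the boundary point with parameter $t$. The functions $\zeta^m+\varrho^m\zeta^{-m}$ are polynomials in $x+iy$. On $|\zeta|=1$, their real and imaginary parts equal $(1+\varrho^m)\cos mt$ and $(1-\varrho^m)\sin mt$. The radial derivatives are $m(1-\varrho^m)\cos mt$ and $m(1+\varrho^m)\sin mt$. Green's formula yields

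$$\int_{\Omega^\star}|\nabla u'|^2d\mathbf x=\pi\sum_{m\ge2}m\Big(\frac{1-\varrho^m}{1+\varrho^m}\alpha_m^2+\frac{1+\varrho^m}{1-\varrho^m}\beta_m^2\Big).$$

For $m\ge2$, both quotients are at least $(1-\varrho^2)/(1+\varrho^2)=2\sqrt2/3$. Consequently

$$a(v,v)\ge2\pi\sum_{m\ge2}\Big(\frac{2\sqrt2}3m-\sqrt2\Big)(\alpha_m^2+\beta_m^2)\ge\frac{\sqrt2\,\pi}3\sum_{m\ge2}m(\alpha_m^2+\beta_m^2).\qquad∎$$

Corollary 4.1 therefore applies. For $N$ uniform cubic splines and an exact state, the error is $O(N^{-7/2})$ in $H^{1/2}$ and $O(N^{-4})$ in $L^\infty$, hence also in $L^2$. These are the two rates observed in [7, Figures 4.2 and 4.3]. The rigidity and the multipliers have error $O(N^{-7})$. For linear splines, the corresponding rates are $N^{-3/2}$, $N^{-2}$, and $N^{-3}$.

## 5. Concluding remarks

For the functionals (2.1) with smooth data, strong ellipticity of the Hessian at a smooth stationary shape can take the place of coercivity, and continuous elements satisfying (3.1) suffice. Nondegenerate shapes are approximated with optimal order in the maximum norm. Degenerate strict minimizers are still approximated, at a rate governed by the growth of the objective.

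Theorem 3.4 is as general as the theory of [7]. Theorems 3.6 and 3.7 use more structure, namely, the pseudodifferential form of the Hessian and quasi-uniform meshes. They do not cover Hessians of order less than one, or linear elements for Hessians of order two. The error caused by discretizing the state equation has not been considered.

## References

[1] N. V. Banichuk and B. L. Karihaloo, *Minimum-weight design of multi-purpose cylindrical bars*, Internat. J. Solids Structures, 12 (1976), pp. 267–273.

[2] L. Boutet de Monvel, *Boundary problems for pseudo-differential operators*, Acta Math., 126 (1971), pp. 11–51.

[3] F. Brezzi, J. Rappaz, and P.-A. Raviart, *Finite dimensional approximation of nonlinear problems*, Parts I–III, Numer. Math., 36–38 (1980–1981).

[4] M. Dambrine and J. Lamboley, *Stability in shape optimization with second variation*, J. Differential Equations, 267 (2019), pp. 3009–3045.

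[5] K. Deckelnick, P. J. Herbert, and M. Hinze, *Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space*, arXiv:2603.02812, 2026.

[6] G. Dziuk and J. E. Hutchinson, *The discrete Plateau problem: Convergence results*, Math. Comp., 68 (1999), pp. 519–546.

[7] K. Eppler, H. Harbrecht, and R. Schneider, *On convergence in elliptic shape optimization*, SIAM J. Control Optim., 46 (2007), pp. 61–83.

[8] I. Fumagalli, N. Parolini, and M. Verani, *Shape optimization for Stokes flow: A reference domain approach*, arXiv:1403.3540, 2014.

[9] E. Gagliardo, *Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili*, Rend. Sem. Mat. Univ. Padova, 27 (1957), pp. 284–305.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

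[11] W. Gong, C. Ma, and Z. Zhang, *An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow*, arXiv:2604.08917, 2026.

[12] S. Jaffard, *Propriétés des matrices «bien localisées» près de leur diagonale et quelques applications*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), pp. 461–476.

[13] B. Kiniger and B. Vexler, *A priori error estimates for finite element discretizations of a shape optimization problem*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 1733–1763.

[14] J. Lamboley, A. Novruzi, and M. Pierre, *Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications*, arXiv:1505.05787, 2015.

[15] J. Li and S. Wu, *Almost $L^\infty$-stability of the Ritz projection for the integral fractional Laplacian with $0<s\le1/2$*, arXiv:2610.11795, 2026.

[16] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), pp. 189–206.

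[17] R. Rannacher and R. Scott, *Some optimal error estimates for piecewise linear finite element approximations*, Math. Comp., 38 (1982), pp. 437–445.

[18] R. Rannacher and W. L. Wendland, *Pointwise convergence of some boundary element methods. Part II*, RAIRO Modél. Math. Anal. Numér., 22 (1988), pp. 343–362.

[19] P. Saavedra and L. R. Scott, *Variational formulation of a model free-boundary problem*, Math. Comp., 57 (1991), pp. 451–475.

[20] A. H. Schatz, *An observation concerning Ritz–Galerkin methods with indefinite bilinear forms*, Math. Comp., 28 (1974), pp. 959–962.

[21] C. E. Shin and Q. Sun, *Stability of localized operators*, J. Funct. Anal., 256 (2009), pp. 2417–2439.

[22] O. Steinbach and W. L. Wendland, *The construction of some efficient preconditioners in the boundary element method*, Adv. Comput. Math., 9 (1998), pp. 191–216.

[23] M. E. Taylor, *Partial Differential Equations*, Vols. II and III, 2nd ed., Springer, New York, 2011.
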